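# On the cost of global stability for the biogas production in a two-stage anaerobic digestion model

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady state that maximizes methane production in the two-stage anaerobic digestion model, determined by Bayen and Gajardo, may be only locally stable. We study how much of this production is compatible with global stability, in any network of $N$ stirred tanks with constant flows, recycles included. When the methanogens have Haldane kinetics with parameters $\bar\mu_2$ and $k_I$, we prove that the normalized production per unit volume is at most $N\bar\mu_2k_I$, whatever the feed. The bound is sharp: for strong feeds, it is approached by equal tanks in series fed in the proportions $1:3:5:\cdots$. In contrast, the locally stable optimum grows linearly with the total input concentration $\Lambda$. If the maximal growth rate of the acidogens exceeds that of the methanogens, or if the organic input stays bounded, the least number of tanks that achieves a fraction $1-\varepsilon$ of this optimum with global stability is asymptotic to $(\Lambda/d)\log(1/\varepsilon)$, as $\Lambda\to\infty$ and then $\varepsilon\to0$. The constant $d$ is explicit.

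**Keywords.** Anaerobic digestion, Substrate inhibition, Global stability, Interconnected bioreactors, Optimization.

## 1 Introduction

In an anaerobic digester, acidogenic bacteria turn organic matter into volatile fatty acids (VFA), which methanogens turn into methane. The VFA inhibit the methanogens at high concentration. A disturbance can therefore lead to an acidified state from which the process does not recover.

The AM2 model [4] is a simple description of this mechanism. Its steady states and regions of bistability are known for one tank [2, 13], and its steady states have also been classified for two tanks in series [8, 7]. Bayen and Gajardo [1] maximized the methane flow over the steady states of one tank, asking only for local stability. They showed that it can be optimal to wash out the acidogens when the feed is rich in VFA, and they suggested a design with two tanks. The single tank problem was studied further in [12]. Feeds rich in VFA also favor bistability: in three of the four examples tabulated in [1], total washout is stable at the optimal dilution rate (see Section 5).

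In practice, one would like an operating point that is recovered after any disturbance. This can be obtained by feedback [10], at the price of on-line measurements, or by moving the dilution rate out of the bistable range [5]. A third way is to change the geometry. For one reaction, Rapaport, Haidar and Harmand [11] showed that a buffer tank can remove bistability, and they determined a buffer volume that achieves this. Their work is the closest to ours, and the cascades used below iterate their construction. Biogas production in general networks is optimized in [15], without a constraint of global stability. To our knowledge, no limit was known on what this constraint allows over all networks.

In the present work, we determine this limit in two regimes. Proposition 4.1, our main result, bounds the production per unit volume of every globally stable network of $N$ tanks with constant flows by $\kappa N$, where $\kappa=\sup_s s\mu_2(s)$ and $\mu_2$ is the growth rate of the methanogens. For kinetics of Haldane type, Proposition 4.2 shows that the bound is asymptotically attained when $N$ is small compared with the feed concentration. Proposition 4.3 gives the number of tanks needed to come close to the optimum of [1], for strong feeds with either fast acidogens or a bounded organic input. The main difficulty is that recycles let the tanks help each other to recover. We handle it with a matrix inequality (Lemma 4.1).

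Section 2 presents the model. Section 3 gives a necessary condition for global stability in any network and a sufficient one in cascades. The optimization problem is treated in Section 4, followed by numerical examples (Section 5) and conclusions (Section 6).

## 2 Two-stage anaerobic digestion model in a network of tanks

Consider $N$ stirred tanks with volumes $V_i>0$. Tank $i$ receives fresh feed at rate $Q_i^{in}$, receives a flow $Q_{ij}$ from tank $j\ne i$, and discharges at rate $Q_i^{out}$. These rates are nonnegative, constant, and balanced in each tank. We suppose that an outlet can be reached from every tank. With $\alpha\in(0,1]$ the retention parameter of [4], set

$$M_{ii}=\alpha\Big(Q_i^{out}+\sum_{j\neq i}Q_{ji}\Big),\qquad M_{ij}=-\alpha Q_{ij},\qquad V=\operatorname{diag}(V_i).$$

As in [1], the stoichiometric coefficients are scaled to one. The vectors $x_1,s_1,x_2,s_2\in\mathbb R_+^N$ of concentrations of acidogens, organic substrate, methanogens and VFA then satisfy

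$$
\begin{cases}
V\dot x_1=V\mu_1(s_1)x_1-Mx_1,\\
V\dot s_1=-V\mu_1(s_1)x_1+\frac1\alpha M(s_{in}^1\mathbf 1-s_1),\\
V\dot x_2=V\mu_2(s_2)x_2-Mx_2,\\
V\dot s_2=V\mu_1(s_1)x_1-V\mu_2(s_2)x_2+\frac1\alpha M(s_{in}^2\mathbf 1-s_2).
\end{cases}\tag{2.1}
$$

Functions and products of vectors are taken componentwise. The input concentrations are $s^1_{in}>0$ and $s^2_{in}\ge0$, and we write $\Lambda:=s_{in}^1+s_{in}^2$. For $N=1$, this is the system of [1] with control $u=M_{11}/V_1$.

**Assumption 2.1.** The function $\mu_1$ is of class $C^2$, with $\mu_1(0)=0$, $\mu_1'>0$ and $\bar\mu_1:=\sup\mu_1<\infty$.

**Assumption 2.2.** The function $\mu_2$ is of class $C^2$ and positive on $(0,\infty)$, with $\mu_2(0)=0$. For some $\sigma>0$, one has $\mu_2'>0$ on $[0,\sigma)$ and $\mu_2'<0$ on $(\sigma,\infty)$. Moreover,

$$\kappa:=\sup_{s>0}s\mu_2(s)=\lim_{s\to\infty}s\mu_2(s)<\infty .$$

These assumptions hold throughout. We put $\mu_m:=\mu_2(\sigma)$ and

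$$d:=\inf_{t>0}\frac{t}{1-\mu_2(\sigma+t)/\mu_m}.\tag{2.2}$$

The quotient tends to infinity as $t\to0$ and as $t\to\infty$, so $0<d<\infty$.

**Example 2.1.** The Haldane function $\mu_2(s)=\bar\mu_2s/(k_M+s+s^2/k_I)$ satisfies Assumption 2.2 with $\sigma=\sqrt{k_Mk_I}$. Setting $L=k_I+2\sigma$, the quotient in (2.2) equals $t+L+L\sigma/t$. One finds

$$\kappa=\bar\mu_2k_I,\qquad d=L+2\sqrt{L\sigma}.$$

**Remark 2.1.** The matrix $M$ is a nonsingular M-matrix with nonnegative column sums. Nonsingular M-matrices have nonnegative inverses with positive diagonal, and their eigenvalues have positive real parts. The class is preserved by taking principal submatrices, by multiplying by a positive diagonal matrix, and by adding a nonnegative diagonal matrix [3, Chapter 6]. Each such matrix $A$ therefore satisfies a *comparison principle*: if $y\ge0$ on a set $S$ of indices and $Ay\ge0$ outside $S$, then $y\ge0$.

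### 2.1 Reduction at steady state

At a steady state, adding equations in (2.1) and inverting $M$ gives $\alpha x_1=s_{in}^1\mathbf 1-s_1$ and $\alpha x_2=\Lambda\mathbf 1-s_1-s_2$. Put $\lambda=\Lambda\mathbf 1-s_1$ and $z=\lambda-s_2$. Then $0\le z_i\le\lambda_i\le\Lambda$ and

$$Mz=f(z),\qquad f_i(z_i):=V_i\,\mu_2(\lambda_i-z_i)\,z_i .\tag{2.3}$$

The methane flow per unit volume is a constant multiple of the *production*

$$q:=\frac{\sum_if_i(z_i)}{\sum_iV_i}=\frac{\mathbf 1^{\top}Mz}{\sum_iV_i}.$$

Let $q^*$ be the maximal production of one tank, which is the quantity computed in [1]. Define

$$\tilde s(u):=\max\{s\in[0,s_{in}^1]:\mu_1(s)\le u\}.$$

A tank with control $u\in(0,\mu_m]$ has a steady state with $s_1=\tilde s(u)$, $s_2\le\sigma$ and $\mu_2(s_2)=u$, provided that $\Lambda>\tilde s(u)+\sigma$. Hence

$$u\,(\Lambda-\tilde s(u)-\sigma)\le q^*\le\mu_m\Lambda\qquad(0<u\le\mu_m).\tag{2.4}$$

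Fixing $u<\min\{\bar\mu_1,\mu_m\}$, we see that $q^*$ grows linearly with $\Lambda$.

**Definition 2.1.** A steady state $E$ is *globally stable* if it attracts every nonnegative solution whose initial biomass components are positive wherever those of $E$ are positive.

We denote by $q_N$ the supremum of $q$ over the globally stable steady states of all networks with at most $N$ tanks.

## 3 Steady states and stability results

We begin with a necessary condition. Let $E$ be a steady state with $q>0$, let $z^*$ be the corresponding solution of (2.3), and let $J=\{i:z_i^*>0\}$. By (2.3), the tanks outside $J$ receive no flow from $J$. Set

$$A:=M_{JJ}\operatorname{diag}(z_i^*)_{i\in J},\qquad m_i:=f_i(z_i^*).$$

Then $A$ is a nonsingular M-matrix with nonnegative column sums, $A\mathbf 1=m$, and $\mathbf 1^\top A\mathbf 1=q\sum_iV_i$.

**Lemma 3.1.** *If $E$ is globally stable, there is no $w\in(0,1]^J$, $w\ne\mathbf 1$, such that*

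$$(Aw)_i\ge f_i(w_iz_i^*)\quad\text{whenever } w_i<1.\tag{3.1}$$

*Proof.* Keep $(x_1,s_1)$ at its equilibrium value in all tanks, and $(x_2,s_2)$ at its equilibrium value outside $J$. On $J$, the variables $X=\alpha x_2$ and $z=\lambda-s_2$ then obey the following system with $\beta=\alpha$:

$$V\dot X=V\mu_2(\lambda-z)X-MX,\qquad \beta V\dot z=V\mu_2(\lambda-z)X-Mz.\tag{$\Sigma_\beta$}$$

Here the matrices are restricted to $J$. The equilibria of $(\Sigma_\beta)$ satisfy $X=z$ and do not depend on $\beta>0$.

Suppose that $w$ exists, and put $\hat z=wz^*$. If $w_i=1$, then $(Aw)_i\ge(A\mathbf 1)_i=m_i$. Thus $M\hat z\ge f(\hat z)$ on all of $J$. For $\beta=1$, the diagonal $X=z$ is invariant and carries the cooperative system $V\dot z=f(z)-Mz$. Its solution starting at $\hat z$ is positive and nonincreasing [14, Chapter 3]. It therefore converges to an equilibrium $z'$ with $0\le z'\le\hat z$, and $z'\neq z^*$.

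If $z'$ is positive, it contradicts global stability. Otherwise, the tanks where $z'$ vanishes receive no flow from the other tanks of $J$. Among them we can choose a strongly connected set $C$ that receives no flow from $J\setminus C$. Restrict $(\Sigma_\beta)$ to $C$, where it is autonomous, and consider the property

> $P(\beta)$: some solution with $X>0$ tends to the origin.

We have just proved $P(1)$. It suffices to prove $P(\alpha)$. Indeed, such a solution has $s_2\ge0$ at late times, and completing its value with that of $E$ outside $C$ gives an admissible initial condition not attracted by $E$. For the same reason, there is no equilibrium with $X>0$ near the origin.

Let $\gamma$ be the Perron eigenvalue of $\operatorname{diag}(\mu_2(\lambda))-V^{-1}M$ on $C$, with positive left and right eigenvectors $\ell$ and $\varphi$. Along any solution as in $P(\beta)$,

$$\frac{\mathrm d}{\mathrm dt}\log(\ell^\top X)\to\gamma .\tag{3.2}$$

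Hence $\gamma\le0$. The Jacobian at the origin is block triangular, and its other diagonal block $-\beta^{-1}V^{-1}M$ is Hurwitz. If $\gamma<0$, the origin is asymptotically stable and $P(\alpha)$ holds.

If $\gamma=0$, zero is a simple eigenvalue with eigenvector $(\varphi,\varphi)$, and the other eigenvalues have negative real parts. Apply the center manifold theorem [16] with $\beta$ as a parameter near any $\beta_0>0$. It provides locally invariant curves through the origin, with tangents close to $(\varphi,\varphi)$, carrying a flow $\dot\xi=\psi(\xi,\beta)$ with $\psi$ continuous. Moreover, every solution tending to the origin is exponentially close to a solution on the corresponding curve.

For small $\xi$, the components of $X$ have the sign of $\xi$. So $\psi$ does not vanish for small $\xi>0$, and its sign there is the same for all $\beta$ near $\beta_0$. If this sign is negative, $P(\beta)$ holds. Conversely, under $P(\beta)$, the quantity $\ell^\top X$ is positive and decays more slowly than any exponential, by (3.2). The associated solution on the curve then has $\xi>0$ and tends to zero, so the sign is negative. Thus $P(\beta)$ is locally constant in $\beta$, and $P(1)$ implies $P(\alpha)$. $\square$

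For the sufficient condition, we first consider one reaction in one tank with converging inputs:

$$\dot X=\mu(\lambda(t)-z)X-D(X-X_0(t)),\qquad \alpha\dot z=\mu(\lambda(t)-z)X-D(z-z_0(t)).\tag{3.3}$$

Here $\mu$ is $\mu_1$ or $\mu_2$, $D>0$, $X_0\ge0$, $\lambda(t)\to\lambda$, and $X_0(t),z_0(t)\to\zeta$. Put

$$H(z):=\mu(\lambda-z)z-D(z-\zeta).$$

**Lemma 3.2.** *Suppose that $H$ has a zero $z^*\in[0,\lambda]$, with $H>0$ on $(0,z^*)$ and $H<0$ on $(z^*,\lambda]$. Let $(X,z)$ be a bounded solution of (3.3) with $X\ge0$ and $z\le\lambda(t)$. If $\zeta=0<z^*$, suppose also that $\mu(\lambda)>D$ and $X(0)>0$. Then $(X,z)\to(z^*,z^*)$.*

*Proof.* Let $z_-=\liminf z$ and $z_+=\limsup z$. The second equation gives $z_-\ge\zeta$. The variable $y=X-\alpha z$ satisfies $\dot y=-D(y-(1-\alpha)z)+o(1)$, so its limit points lie in $[(1-\alpha)z_-,(1-\alpha)z_+]$.

By the fluctuation lemma [6], each of $z_\pm$ is the limit of $z$ along a sequence of times tending to infinity on which $\dot z\to0$. Substituting $X=y+\alpha z$ in the second equation gives $H(z_+)\ge0\ge H(z_-)$. Hence $z_+\le z^*$, and either $z_-\ge z^*$ or $z_-=0$. It remains to exclude $z_-=0$ when $\zeta=0<z^*$.

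In that case, choose $\eta>0$ and $t_0$ such that, for $t\ge t_0$, one has $z\ge-\eta$, and $\dot X>0$ whenever $z\le\eta$. By the second equation, after increasing $t_0$, there are $\xi,\tau>0$ such that $z(t)\le\eta$ whenever $X\le\xi$ on $[t-\tau,t]\subset[t_0,\infty)$. Since $\dot X\ge-DX$, it follows that $X(t)\ge\min\{\xi,X(t_0)\}e^{-D\tau}$ for $t\ge t_0$. The second equation now forbids $z$ and $\dot z$ from tending to zero along the same sequence. $\square$

A *cascade* is a network in which every tank receives fresh feed and sends its whole outflow to the next one, the last tank discharging. Its matrix has nonzero entries $M_{kk}=F_k$ and $M_{k,k-1}=-F_{k-1}$, where $0=F_0<F_1<\dots<F_N$. We write $u_k:=(F_k-F_{k-1})/V_k$.

**Proposition 3.1.** *Consider a cascade with $u_1\le\dots\le u_N$ and $\Lambda>\tilde s(u_N)+\sigma$. Suppose that, for every $k$,*

$$\mu_2(\sigma+t)>u_k-\frac{F_{k-1}}{V_k}\,\frac tz\qquad\text{for all } t\ge0,\ z>0\text{ with } z+t\le\Lambda.\tag{3.4}$$

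*Then the cascade has a globally stable steady state, and its production satisfies*

$$q\ge\frac{F_N\,(\Lambda-\tilde s(u_N)-\sigma)}{\sum_kV_k}.\tag{3.5}$$

*If $u_1<\mu_1(s^1_{in})$, both species are present in every tank.*

*Proof.* The sums $x_1+s_1$ and $x_2+s_1+s_2$ are bounded, by induction along the cascade. In tank $k$, each of the pairs

$$(\alpha x_1,\ s_{in}^1-s_1)\quad\text{and}\quad(\alpha x_2,\ \Lambda-s_1-s_2)$$

solves (3.3) with $D=F_k/V_k$. The inputs $(X_0,z_0)$ equal $F_{k-1}/F_k$ times the same pair in tank $k-1$. We apply Lemma 3.2 tank by tank.

For the acidogens, $\lambda=s^1_{in}$, the function $H(z)/z$ is strictly decreasing, and $H(\lambda)<0$. So the lemma applies, and $s_{in}^1-s_{1,k}$ tends to a limit $\xi_k$ independent of the admissible initial condition. If $u_1<\mu_1(s_{in}^1)$, all the $\xi_k$ are positive. The limits satisfy $\mu_1(s_{1,1})\le u_1$ and, for $k\ge2$,

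$$V_k\big(\mu_1(s_{1,k})-u_k\big)\xi_k=F_{k-1}(\xi_k-\xi_{k-1}).$$

If $\mu_1(s_{1,k})>u_k\ge\mu_1(s_{1,k-1})$, the left side is nonnegative and the right side is negative. By induction, $\mu_1(s_{1,k})\le u_k$, and then $\xi_k\le\xi_{k-1}$. The same equation gives $F_k\xi_k\ge F_{k-1}\xi_{k-1}$. Thus $\lambda_k=s_{in}^2+\xi_k$ satisfies

$$\lambda_1\ge\dots\ge\lambda_N\ge\Lambda-\tilde s(u_N),\qquad F_k\lambda_k\ge F_{k-1}\lambda_{k-1}.$$

For the methanogens, we show by induction that the lemma applies with a zero $z_k^*\in(\lambda_k-\sigma,\lambda_k)$. Let $0<z\le\lambda_k-\sigma$ and $t=\lambda_k-\sigma-z$. For $k\geq2$ one has $z^*_{k-1}\ge z+t$, and for $k=1$ one has $F_0=0$. In both cases, (3.4) gives

$$V_kH(z)\ge V_kz\big(\mu_2(\sigma+t)-u_k\big)+F_{k-1}t>0 .$$

On $[\lambda_k-\sigma,\lambda_k]$, the function $H(z)/z$ is strictly decreasing, and $V_kH(\lambda_k)=F_{k-1}z_{k-1}^*-F_k\lambda_k<0$. Finally, $\zeta=0$ only for $k=1$, where (3.4) gives $\mu_2(\lambda_1)>u_1=D$. This proves convergence, and (3.5) follows from $\mathbf 1^\top Mz^*=F_Nz_N^*$. $\square$

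**Remark 3.1.** The Jacobian at this steady state is block triangular. Its $2\times2$ blocks have negative trace and determinant $D(D-\mu+\mu'z^*)/\alpha$, which is positive unless $u_1=\mu_1(s_{in}^1)$. This value can be avoided in the constructions below by slightly changing the parameter $\vartheta$. Our results are therefore unchanged if local exponential stability is added to Definition 2.1.

## 4 Steady state optimization under global stability

To use Lemma 3.1, we must construct a vector $w$ from the sole knowledge that the total production is large. The next lemma does this. Its proof uses Green functions, capacities and escape probabilities, which are standard in the potential theory of Markov chains [9]. The key step is the choice of the function $\Psi$.

**Lemma 4.1.** *Let $A$ be a nonsingular M-matrix indexed by $J$, with nonnegative column sums. Let $\nu_i>0$ satisfy*

$$\mathbf 1^\top A\mathbf 1>\Big(\sum_{i\in J}\sqrt{\nu_i}\Big)^2 .$$

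*Then there is $w\in(0,1]^J$, $w\ne\mathbf 1$, such that $(Aw)_i\ge\nu_i\,w_i/(1-w_i)$ whenever $w_i<1$.*

*Proof.* Put $B=A+\delta I$ and $v_i=\sqrt{\nu_i+\delta}$, with $\delta>0$ so small that

$$\sqrt\delta+\sum_iv_i<\sqrt{\mathbf 1^\top A\mathbf 1}.\tag{4.1}$$

The row vector $o=\mathbf 1^\top B$ is positive. For $S\subset J$ and $T=J\setminus S$, let $\Gamma^S$ be the inverse of $B_{TT}$, extended by zero. Let $h^S\geq0$ be the vector with $h^S=1$ on $S$ and $Bh^S=0$ on $T$. Define

$$c(S)=o\,h^S,\qquad e^S=o\,\Gamma^S,\qquad \Psi(S)=\sqrt{\delta+c(S)}+\sum_{j\in T}v_j\sqrt{e_j^S}.$$

Note that $e_j^S>0$ for $j\in T$. One has $c(\emptyset)=0$, $e^\emptyset=\mathbf 1^\top$ and $c(J)\ge\mathbf 1^\top A\mathbf 1$. By (4.1), $\Psi(\emptyset)<\Psi(J)$.

Choose $S$ minimizing $\Psi$, so that $T\neq\emptyset$, and drop the superscript $S$. Set

$$\rho=\sqrt{\delta+c(S)},\qquad b_j=\frac{\rho\,v_j}{\sqrt{e_j}}\quad(j\in T),\qquad w=h+\sum_{j\in T}b_j\Gamma_{\cdot j}.$$

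Then $w>0$, $w=1$ on $S$, and $(Bw)_j=b_j$ on $T$.

Fix $i\in T$, and put $S'=S\cup\{i\}$ and $K=e_i/\Gamma_{ii}$. Checking the defining equations gives

$$h^{S'}=h+\frac{1-h_i}{\Gamma_{ii}}\,\Gamma_{\cdot i},\qquad \Gamma^{S'}_{\cdot j}=\Gamma_{\cdot j}-\frac{\Gamma_{ij}}{\Gamma_{ii}}\,\Gamma_{\cdot i}.$$

The comparison principle, applied with the set $S'$, also gives $h\ge h_i\Gamma_{\cdot i}/\Gamma_{ii}$. Multiplying these three relations by $o$, we obtain

$$c(S')=c(S)+K(1-h_i),\qquad e_j^{S'}=e_j-K\Gamma_{ij},\qquad Kh_i\le c(S)\le\rho^2.\tag{4.2}$$

Introduce

$$a=v_i\sqrt{e_i},\qquad r=\sum_{j\in T\setminus\{i\}}\frac{v_jK\Gamma_{ij}}{\sqrt{e_j}},$$

so that $Kw_i=Kh_i+\rho(a+r)$. By concavity of the square root,

$$\sqrt{e_j}-\sqrt{e_j^{S'}}\ge\frac{K\Gamma_{ij}}{2\sqrt{e_j}}.$$

The inequality $\Psi(S')\ge\Psi(S)$ thus yields $\sqrt{\delta+c(S')}\ge\rho+a+r/2$. Squaring and using (4.2),

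$$\rho^2+K(1-h_i)\ge(\rho+a+r/2)^2\ge(\rho+a)(\rho+a+r).$$

Together with $Kh_i\le\rho^2$, this gives

$$K(1-w_i)\ge a(\rho+a+r),\qquad Kw_i\le\rho(\rho+a+r).$$

Hence $w_i<1$ and $v_i^2w_i/(1-w_i)\le v_i^2\rho/a=b_i$. Finally,

$$(Aw)_i=b_i-\delta w_i\ge(\nu_i+\delta)\frac{w_i}{1-w_i}-\delta w_i\ge\nu_i\frac{w_i}{1-w_i}.\qquad\square$$

We can now state our main result.

**Proposition 4.1.** *For every feed, every $\alpha\in(0,1]$ and every network of $N$ tanks, a globally stable steady state satisfies*

$$q\le\kappa\,\frac{\big(\sum_i\sqrt{V_i}\big)^2}{\sum_iV_i}\le\kappa N .$$

*Proof.* Since $z_i^*\le\lambda_i$ and $\mu_2(s)\le\kappa/s$, one has, for $i\in J$ and $0<w_i<1$,

$$f_i(w_iz_i^*)\le\kappa V_i\frac{w_iz_i^*}{\lambda_i-w_iz_i^*}\le\kappa V_i\frac{w_i}{1-w_i}.$$

If the first inequality of the statement failed, Lemma 4.1 with $\nu_i=\kappa V_i$ would give a vector forbidden by Lemma 3.1. The second is the Cauchy–Schwarz inequality. $\square$

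**Remark 4.1.** This proof does not use the behavior of $\mu_2$ at infinity: $\kappa$ may be replaced by $\max_{s\le\Lambda}s\mu_2(s)$.

The bound $\kappa N$ cannot be lowered for any $N$.

**Proposition 4.2.** *For every $\vartheta\in(0,1)$, there is $\delta>0$, depending only on $\vartheta$ and the kinetics, with the following property. If $N\le\delta\Lambda$, the cascade*

$$V_k=1,\qquad F_k=\frac{\vartheta\kappa}{\Lambda}\,k^2\tag{4.3}$$

*satisfies the hypotheses of Proposition 3.1 and has $q\ge\vartheta^2\kappa N$. Consequently, $q_N/(\kappa N)\to1$ as $\Lambda/N\to\infty$, uniformly in the composition of the feed.*

*Proof.* Choose $t_0$ such that $t\mu_2(\sigma+t)>\vartheta\kappa$ for $t\ge t_0$, and then $\delta$ such that $2\delta\kappa<\min\{\mu_2(\sigma+t_0),\bar\mu_1\}$. With the convention $1/0=\infty$,

$$\mu_2(\sigma+t)>\min\{2\delta\kappa,\ \vartheta\kappa/t\}\qquad(t\ge0).$$

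The rates $u_k=(2k-1)\vartheta\kappa/\Lambda$ increase with $k$ and are at most $2\delta\kappa$. So the right side of (3.4) is at most $2\delta\kappa$. For $t>0$, the inequality $2(k-1)\le(k-1)^2t/z+z/t$ also bounds it as follows:

$$\frac{\vartheta\kappa}{\Lambda}\Big(2k-1-(k-1)^2\frac tz\Big)\le\frac{\vartheta\kappa}{\Lambda}\Big(1+\frac zt\Big)\le\frac{\vartheta\kappa}{t}.$$

This proves (3.4). Next, $\tilde s(u_N)\le\mu_1^{-1}(2\delta\kappa)$ and $\Lambda\ge1/\delta$. After decreasing $\delta$, we have $\Lambda-\tilde s(u_N)-\sigma\ge\vartheta\Lambda$, and (3.5) gives $q\ge\vartheta^2\kappa N$. The last assertion follows from Proposition 4.1. $\square$

By Proposition 4.1 and (2.4), keeping any fixed fraction of $q^*$ requires a number of tanks at least proportional to $\Lambda$. We now determine this number when the fraction is close to one. Let $N(\varepsilon)$ be the least number of tanks in a network having a globally stable steady state with $q\ge(1-\varepsilon)q^*$.

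**Proposition 4.3.** *Consider a family of feeds with $\Lambda\to\infty$. Suppose that $\bar\mu_1>\mu_m$, or that $s_{in}^1$ stays bounded. Then*

$$\lim_{\varepsilon\to0}\ \liminf_{\Lambda\to\infty}\frac{N(\varepsilon)}{\Lambda\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\ \limsup_{\Lambda\to\infty}\frac{N(\varepsilon)}{\Lambda\log(1/\varepsilon)}=\frac1d .$$

*Proof.* In both cases $\tilde s(\mu_m)$ is bounded, so $q^*\sim\mu_m\Lambda$ by (2.4). Fix $\varepsilon\in(0,1/4)$ and take $\Lambda$ large.

*Upper bound.* Take $\delta$ from Proposition 4.2 with $\vartheta=1/2$, small enough that $2\delta\kappa\le\mu_m/2$. Start with the first $n=\lfloor\delta\Lambda\rfloor$ tanks of (4.3). With $u=(1-\varepsilon/3)\mu_m$, continue the cascade by

$$F_k=(1+d/\Lambda)F_{k-1},\qquad V_k=(F_k-F_{k-1})/u\qquad(n<k\le N).$$

The rates $u_k$ are nondecreasing. For $k>n$, one has $F_{k-1}/V_k=u\Lambda/d$, so the right side of (3.4) is at most $u(1-t/d)$. On the other hand, $\mu_2(\sigma+t)$ is positive and at least $\mu_m(1-t/d)$, by (2.2). Thus (3.4) holds.

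Let $N$ be the least integer with $(1+d/\Lambda)^{N-n}\ge12\mu_m/(\kappa\delta\varepsilon)$. Since $n/F_n\le4/(\kappa\delta)$, the total volume is at most $n+F_N/u\le(1+\varepsilon/3)F_N/u$. By (3.5), for large $\Lambda$,

$$q\ge\frac{1-\varepsilon/3}{1+\varepsilon/3}\,\mu_m\big(\Lambda-\tilde s(\mu_m)-\sigma\big)\ge(1-\varepsilon)q^* .$$

Therefore

$$\limsup_{\Lambda\to\infty}\frac{N(\varepsilon)}\Lambda\le\delta+\frac1d\log\frac{12\mu_m}{\kappa\delta\varepsilon}.$$

*Lower bound.* Fix $t>0$, and then $\eta\in(0,\min\{1,\sigma\})$ so small that

$$p:=\frac{\mu_2(\sigma+t)}{\min_{|s-\sigma|\le\eta}\mu_2(s)}<1 .$$

These choices do not depend on $\varepsilon$ or $\Lambda$. Put

$$d'=\frac{t+\eta}{(1-\eta)(1-p)},\qquad \tau=\frac{d'}\Lambda<1 .$$

Consider a globally stable steady state of $N$ tanks with $q\ge(1-\varepsilon)q^*\ge(1-2\varepsilon)\mu_m\Lambda$. Scale volumes and flows so that $\sum_iV_i=1$, and use the notation of Lemma 3.1.

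Call $i\in J$ *good* if $|s_{2,i}-\sigma|\le\eta$ and $z_i^*\ge(1-\eta)\Lambda$, and *bad* otherwise. Every tank has $m_i\le\mu_m\Lambda V_i$. A bad tank has $m_i\le(1-\theta)\mu_m\Lambda V_i$, where $\theta>0$ depends only on $\eta$ and $\mu_2$. So the bad tanks have total volume at most $2\varepsilon/\theta$.

Set $b_i=\mu_m\Lambda V_i/(1-p)$ for bad tanks and $b_i=0$ for good ones. For $S\subset J$, let $y^S\ge0$ satisfy $y^S=1$ on $S$ and $Ay^S=b$ outside $S$. We claim that, if $S\ne J$, some $i\in J\setminus S$ has $y_i^S\ge1-\tau$.

Otherwise, $w=p\mathbf 1+(1-p)y^S$ equals $1$ on $S$, and outside $S$ it satisfies

$$0<w_i<1-(1-p)\tau,\qquad (Aw)_i=p\,m_i+(1-p)b_i .$$

For a bad tank outside $S$, $(Aw)_i\ge\mu_m\Lambda V_i\ge f_i(w_iz_i^*)$. For a good one,

$$\lambda_i-w_iz_i^*=s_{2,i}+(1-w_i)z_i^*\ge\sigma-\eta+(1-p)\tau(1-\eta)\Lambda=\sigma+t,$$

so that $f_i(w_iz_i^*)\le V_i\mu_2(\sigma+t)z_i^*\le p\,m_i$. This contradicts Lemma 3.1 and proves the claim.

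For such an index $i$, the comparison principle gives $y^{S\cup\{i\}}\le y^S/(1-\tau)$. Going from $\emptyset$ to $J$ one tank at a time, we obtain $\mathbf 1\le(1-\tau)^{-N}y^\emptyset$. Multiplying by the nonnegative row vector $\mathbf 1^\top A$ yields

$$(1-2\varepsilon)\mu_m\Lambda\le q\le(1-\tau)^{-N}\sum_ib_i\le(1-\tau)^{-N}\frac{2\varepsilon\mu_m\Lambda}{\theta(1-p)} .$$

Hence

$$\liminf_{\Lambda\to\infty}\frac{N(\varepsilon)}\Lambda\ge\frac1{d'}\log\frac{(1-2\varepsilon)\theta(1-p)}{2\varepsilon}.$$

Divide by $\log(1/\varepsilon)$ and let $\varepsilon\to0$. Then let $\eta\to0$, so that $d'$ tends to the quotient in (2.2), and minimize over $t$. $\square$

## 5 Numerical examples

We take the Monod and Haldane parameters of [4], also used in [1]:

- $\alpha=0.5$ and $k_2/k_1=2.76$ mmol/g;
- $\bar\mu_1=1.2\ \mathrm d^{-1}$ and $k_A=7.1$ g/l;
- $\bar\mu_2=0.74\ \mathrm d^{-1}$, $k_M=9.28$ mmol/l and $k_I=256$ mmol/l.

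In units of VFA, $\Lambda=S_{in}^2+(k_2/k_1)S_{in}^1$, where $S^1_{in}$ and $S^2_{in}$ are the unscaled inputs. Then $\sigma=48.7$ mmol/l, $\mu_m=0.536\ \mathrm d^{-1}$, $\kappa=189.4$ mmol/(l d) and $d=616$ mmol/l. Since $\bar\mu_1>\mu_m$, Proposition 4.3 applies to every composition of the feed.

Table 1 lists the four optimal operating points of [1, Table 3]. The acidogens are washed out in each of them, so total washout is locally stable as soon as $\mu_2(S^2_{in})<\alpha D_{opt}$.

| $S^1_{in}$ [g/l] | $S^2_{in}$ [mmol/l] | $\alpha D_{opt}$ | $\mu_2(S^2_{in})$ | Total washout |
|---|---|---|---|---|
| 2 | 150 | 0.500 | 0.449 | stable |
| 3 | 160 | 0.505 | 0.440 | stable |
| 3 | 75 | 0.460 | 0.522 | unstable |
| 4 | 130 | 0.495 | 0.469 | stable |

*Table 1: Stability of total washout at the optimal dilution rate.*

For these feeds $q^*<\kappa$, so Proposition 4.1 is not yet restrictive. As an illustration of a much stronger feed, take $S^1_{in}=3$ g/l and $S^2_{in}=990$ mmol/l. Then $q^*\approx506.5$ mmol/(l d), attained with the acidogens washed out.

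Consider the cascade with $u_1=0.14$, and with $u_k=0.53$ and $F_k=1.6F_{k-1}$ for $k\ge2$. It satisfies (3.4), because $0.14<\mu_2(\sigma+\Lambda)$, $0.53<\mu_m$ and $0.6<d/\Lambda$. Both species are present in every tank, and (3.5) gives

$$q\ge\frac{498.7}{1+2.786\cdot1.6^{\,1-N}}.$$

| $N$ | 1 | 2 | 4 | 8 | 12 |
|---|---|---|---|---|---|
| This cascade, at least | 26% | 35% | 58% | 89% | 96% |
| Any globally stable network, at most | 38% | 75% | – | – | – |

*Table 2: Production as a percentage of $q^*$. The cascade has not been optimized.*

## 6 Conclusions

With constant flows and inhibition of Haldane type, local stability in the optimization problem of [1] cannot be strengthened to global stability without a loss, and the ratio of the two optima is unbounded as the feed becomes stronger. No arrangement of $N$ tanks, with any bypasses or recycles, produces more than $\kappa N$ per unit volume while remaining globally stable. In particular, this limits the buffered design of [11] and the two-tank design suggested in [1] to $2\kappa$.

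The bound also has a constructive side. For strong feeds, dividing a given volume into $N$ equal tanks fed in the proportions $1:3:\cdots:(2N-1)$ multiplies the best globally stable production by a factor tending to $N$. Moreover, for a fixed organic input and a large VFA input, a sufficiently long cascade approaches the optimum of [1] with global stability and with both species in every tank.

We have not determined $q_N$ exactly for a given feed, nor its asymptotics when $N/\Lambda$ tends to a positive constant. The results also do not cover biomass decay or flows adjusted by feedback.
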